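# A Two-Thirds Law for Sinkhorn Policy Optimization with Sampled Advantages

Claude

*Autonomous unpublished manuscript*

## Abstract

Wasserstein policy optimization (WPO) and Sinkhorn policy optimization (SPO) improve a policy by transporting probability mass between actions. We ask how accurate they can become when every advantage is estimated from $n$ rollouts and the multipliers are tuned as well as possible. Existing guarantees lose a term of the size of the estimation noise, $n^{-1/2}$. We show that no multiplier schedule takes WPO below this level in the worst case. SPO does go below it: with constant parameters it reaches error $O(n^{-2/3})$ on every finite MDP and for every ground cost, and no schedule improves the exponent. For the 0-1 cost we also find the sharp dependence on the number $K$ of iterations, which is $n^{-2/3}+(n\log K)^{-1/2}$. Finally, the best accuracy of any rule that transports mass according to the current batch is of order $1/n$, and an explicit rule attains it.

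## 1 Introduction

Policy optimization methods act on advantages estimated from a limited number of trajectories. A trust region is meant to keep the resulting noise from damaging the policy. For the Kullback-Leibler (KL) divergence the mechanism is understood. The update adds up all past estimates, so its averaged error tends to zero even with a fixed batch of unbiased rollouts (Lan, 2023).

Song et al. (2023) introduced WPO and SPO, which use Wasserstein and Sinkhorn trust regions. They proved global convergence with exact advantages and a vanishing multiplier. In their experiments WPO tolerates small batches well. They attribute this to a threshold effect, since mass moves only when an estimated gain exceeds a transport cost. This raises a quantitative question: *how far below the noise level of a single batch can these updates take the policy?*

**Motivating Example:** The following calculation is heuristic. Consider two actions whose values differ by $\Delta$, and let $X$ estimate $\Delta$ from $n$ rollouts. WPO moves all of the mass whenever $X$ crosses a threshold. SPO with a large parameter $\lambda$ moves fractions of about $e^{-\lambda+\eta X}$ and $e^{-\lambda-\eta X}$ in the two directions, where $\eta=\lambda/\beta$ and $\beta$ is the multiplier. The two flows balance when the odds of the actions are
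$$
\frac{\mathbb E e^{\eta X}}{\mathbb E e^{-\eta X}}=\exp\Big(2\eta\Delta+\frac{\eta^3\kappa_3}{3n^2}+\cdots\Big),
$$
where $\kappa_3$ is the third cumulant of one sampled difference. The variance has cancelled. SPO should therefore resolve gaps of order $1/\eta+\eta^2/n^2$, which is $n^{-2/3}$ at the best $\eta$.

In an MDP, however, the variance still multiplies both flows by a factor as large as $\exp(\Theta(n^{1/3}))$. This factor depends on the state, the pair of actions and the current policy. The main difficulty is to show that such uneven and changing speeds cannot pump mass towards bad actions.

Our contributions are as follows. Orders of magnitude refer to a fixed discount factor and fixed bounds on the numbers of states and actions.

1. **WPO:** The best worst-case error over all multiplier schedules is $\Theta(n^{-1/2})$. The threshold gains at most a constant factor over the greedy update.
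2. **SPO:** The best worst-case error is $\Theta(n^{-2/3})$. For the 0-1 cost, $\exp(\Theta(n^{1/3}))$ iterations are necessary and sufficient to reach it.
3. **Algorithm:** Among all rules whose transport matrix is computed from the current batch, the best error is $\Theta(1/n)$. A product-form variant of SPO attains it.

*Related work:* The closest results are the performance improvement bounds of Song et al. (2023, Theorem 4) and Terpin et al. (2022), which lose $2\|\hat A-A\|_\infty/(1-\gamma)$ per step. Zhu et al. (2026) analyze an entropy-regularized Wasserstein proximal method for continuous actions. They obtain an error floor linear in the bias of the critic and in the root-mean-square error of its action gradient. All of these bounds are of first order in the noise. To our knowledge, neither a bound below $n^{-1/2}$ nor a lower bound in $n$ was known for WPO or SPO.

Noisy acceptance rules have a long history in sampling and annealing (Gelfand and Mitter, 1989; Ceperley and Dewing, 1999; Ball et al., 2003). The idea that detailed balance can survive averaging over noise comes from that literature. Lemma 2 is a stability estimate in the sense of Saloff-Coste and Zúñiga (2010). Its proof combines an invariant polytope, in the spirit of Craciun (2015), with an exponential drift argument (Hajek, 1982). The lower bound in Theorem 4 adapts the likelihood-ratio obstruction for finite-memory tests of Hellman and Cover (1970). The products in its upper bound are those used in mean estimation by betting (Waudby-Smith and Ramdas, 2024).

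## 2 Background and Notations

**Markov Decision Process (MDP):** We consider an MDP with $S$ states, a set $\mathcal A$ of $N\ge2$ actions, rewards in $[0,1]$ and discount factor $\gamma\in(0,1)$. Let $H=1/(1-\gamma)$. The value functions are $V^\pi,Q^\pi$, the optimal ones are $V^\star,Q^\star$, and
$$\operatorname{err}(\pi)=\|V^\star-V^\pi\|_\infty .$$
We use the performance difference identity (Kakade and Langford, 2002):
$$
V^{\pi'}-V^{\pi}=(I-\gamma P^{\pi'})^{-1}d,\qquad d(s)=\langle \pi'(\cdot|s)-\pi(\cdot|s),Q^\pi(s,\cdot)\rangle. \tag{1}
$$
Here $P^{\pi'}$ is the state transition matrix of $\pi'$. The inverse is nonnegative, has diagonal entries at least $1$, and has row sums $H$.

**Sampled Advantages:** At iteration $k$, we draw $n$ independent trajectories from each pair $(s,a)$, following $\pi_k$ after the first action. Their full discounted returns $Z_k^1(s,a),\dots,Z_k^n(s,a)$ lie in $[0,H]$ and have mean $Q^{\pi_k}(s,a)$. Their average is $\hat Q_k(s,a)$. Different pairs are sampled independently, and $\mathcal F_k$ denotes the history before this batch. A state-dependent baseline does not affect either update, so we use $\hat Q_k$ in place of the estimated advantage.

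**Policy Updates:** The cost matrix $D$ is symmetric, with zero diagonal and positive off-diagonal entries. We rescale it so that the smallest off-diagonal entry is $1$. Both updates have the form
$$
\pi_{k+1}(\cdot|s)=\pi_k(\cdot|s)F_k^s, \tag{2}
$$
where $F_k^s$ is a stochastic matrix:
$$
F_k^s(j,i)=1\ \text{ for one }\ i\in\operatorname{argmax}_l\{\hat Q_k(s,l)-\beta_kD_{lj}\}, \tag{WPO}
$$
$$
F_k^s(j,i)=\frac{\exp(\eta_k\hat Q_k(s,i)-\lambda_kD_{ij})}{\sum_l\exp(\eta_k\hat Q_k(s,l)-\lambda_kD_{lj})},\qquad \eta_k=\frac{\lambda_k}{\beta_k}. \tag{SPO}
$$
Here $\beta_k\ge0$ and $\lambda_k>0$. For SPO, $\beta_k=0$ means the limit $\beta_k\downarrow0$, which puts all mass on maximizers of $\hat Q_k$. A *schedule* is a deterministic sequence of these parameters. In the lower bounds of Sections 3 and 4, it may depend on the MDP.

## 3 Wasserstein Policy Optimization

We first show that thresholding does not improve the order of the error. The proof is in Appendix A.

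**Theorem 1. (Square-root law for WPO)**

1. On every MDP, WPO with $\beta_k\equiv0$ satisfies
$$\mathbb E\operatorname{err}(\pi_k)\le\gamma^kH+H^3\sqrt{2\log(2SN)/n}.$$
2. For every $n$ there are an MDP with three states and two actions, and an initial policy, such that every schedule satisfies $\mathbb E\operatorname{err}(\pi_k)\ge\gamma^3/(200\sqrt n)$ for all $k$.

**Remark 1.** In the example, the better policy generates noisier rollouts. WPO jumps between deterministic policies, so the forward and backward jumps see different variances and nothing cancels.

## 4 Sinkhorn Policy Optimization

SPO can move mass in both directions at once, under the same policy. This leads to our main result, proved in Appendix E.

**Theorem 2. (Two-thirds law: upper bound)** There are constants $C$ and $n_0$, depending only on $S,N,\gamma$ and $\|D\|_\infty$, such that the following hold for $n\ge n_0$, every MDP and every initial policy.

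1. Fix any $\beta\ge100NH$ and let $\lambda=\beta n^{2/3}/H$. SPO with these constant parameters satisfies
$$\mathbb E\operatorname{err}(\pi_k)\le Cn^{-2/3}\qquad\text{for all }k\ge ne^{\lambda\|D\|_\infty}.$$
2. Let $D$ be the 0-1 cost and $K\ge n^{150N}$. There is a schedule, depending only on $n,K,S,N,\gamma$, for which
$$\mathbb E\operatorname{err}(\pi_K)\le C\big(n^{-2/3}+(n\log K)^{-1/2}\big).$$

Both terms are necessary, as we prove in Appendix B.

**Theorem 3. (Two-thirds law: lower bound)** There are absolute constants $c>0$ and $n_0$ such that the following hold for $n\ge n_0$, when SPO starts from the uniform policy.

1. There is an MDP with three states and two actions on which every schedule satisfies $\mathbb E\operatorname{err}(\pi_k)\ge c\gamma n^{-2/3}$ for all $k$.
2. For every $K\ge3$ there is such an MDP on which every schedule satisfies
$$\mathbb E\operatorname{err}(\pi_K)\ge c\gamma\max\{n^{-2/3},(n\log K)^{-1/2}\}.$$
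3. For every $K$ there is a two-action MDP, of size depending on $n$ and $K$, on which $\mathbb E\operatorname{err}(\pi_K)\ge c\gamma n^{-2/3}$ even if $(\beta_k,\lambda_k)$ depends on all past and current batches.

**Remark 2.** Part 3 includes the choice of $\beta_k$ as the optimal multiplier of the trust region constraint. Part 2 shows that the gain over $n^{-1/2}$ comes slowly. The law describes accuracy at a given batch size, and it does not reduce the total number of samples.

## 5 Theoretical Analysis

Theorem 2 rests on three statements. The first makes the cancellation of the variance precise.

**Lemma 1.** Let $X$ be the average of $n$ independent copies of a variable $\xi\in[-H,H]$. For every $\eta>0$,
$$\Big|\log\frac{\mathbb Ee^{\eta X}}{\mathbb Ee^{-\eta X}}-2\eta\,\mathbb EX\Big|\le\frac{H^3\eta^3}{n^2}.$$

The second says that small steps which are approximately reversible on average cannot pump much mass to points of low weight. It makes no assumption on the relative speeds of different pairs. From here on, $M_k$ is an $\mathcal F_{k+1}$-measurable stochastic matrix and $\bar M_k=\mathbb E[M_k|\mathcal F_k]$. Let $Y=(2N+2)^N$.

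**Lemma 2. (No pumping)** Let $L\ge12$ and $\kappa>0$. Give at most $N$ points weights $\mu_i\in(0,1]$, any two of which are equal or differ by a factor of at least $NL^Y$. Suppose that for all $k$ and $i\ne j$,
$$\mu_j\bar M_k(j,i)\le L\mu_i\bar M_k(i,j),\qquad M_k(j,i)\le\kappa\mu_{\min}.$$
Then, with probability at least $1-2^N(T+1)e^{-1/(4N^2\kappa)}$,
$$(M_0\cdots M_{k-1})(j,i)\le2L^Y\mu_i/\mu_j\qquad\text{for all }i,j\text{ and }k\le T.$$

Both lemmas are proved in Appendix C. The third statement, proved in Appendix D, accounts for the dependence of the action values on the policy. Let
$$B=10SHNY,\qquad C_0=4SHB^{SN^2}.$$

**Proposition 1. (Approximate reversibility implies near-optimality)** For each $s$, let $\mathcal A_s\subseteq\mathcal A$ contain an optimal action. Let $p_0$ be a policy supported on these sets, and let $p_{k+1}(\cdot|s)=p_k(\cdot|s)M_k^s$ with $M_k^s$ a stochastic matrix on $\mathcal A_s$. Fix $\eta\ge1$, $R\ge0$, $\kappa>0$ and a stopping time $\sigma\le T$. Suppose that for $k<\sigma$ and distinct $i,j\in\mathcal A_s$, the difference $d=Q^{p_k}(s,i)-Q^{p_k}(s,j)$ satisfies
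$$
|d|\le R,\qquad M_k^s(j,i)\le\kappa e^{-2\eta R},\qquad \bar M_k^s(j,i)\le e^{7+2\eta d}\bar M_k^s(i,j). \tag{3}
$$
Then the following hold outside an event of probability at most $(SH\eta+1)S2^N(T+1)e^{-1/(4N^2\kappa)}$.

1. For all $k\le\sigma$, we have $\operatorname{err}(p_k)\le S\operatorname{err}(p_0)+C_0/\eta$.
2. Suppose that $\sigma=T$, that each $M_k^s$ with $k<T$ has a column whose entries are all at least $\delta>0$, and that $T\ge(SH\eta+1)(\delta^{-1}\log(2H\eta)+2)$. Then $\operatorname{err}(p_T)\le C_0/\eta$.

**Remark 3.** The constant $C_0$ involves no action gaps, mixing times or distribution mismatch coefficients. It is, however, exponential in the size of the MDP. We do not know whether this is necessary.

## 6 An Order-Optimal Algorithm

Call (2) a *transport rule* if $F_k^s$ is a function only of $k$, $s$ and the returns of iteration $k$, with the same function used for all MDPs of a given size and discount factor. WPO and SPO with a fixed schedule are examples. The skewness bias of SPO can be removed within this class, by replacing the exponential of an average with a product.

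**Product Policy Update:** For $i\ne j$, set
$$
F_k^s(j,i)=\frac1{N2^n}\prod_{t=1}^n\Big(1+\frac{Z_k^t(s,i)-Z_k^t(s,j)}{H}\Big), \tag{4}
$$
and put the rest of each row on the diagonal. Every factor lies in $[0,2]$, so this is a stochastic matrix. The next theorem is proved in Appendix F.

**Theorem 4. (Optimal accuracy of transport rules)**

1. On every MDP and for $K\ge n2^{n+1}$, the update (4) satisfies
$$\frac1K\sum_{k<K}\mathbb E\operatorname{err}(\pi_k)\le\frac{H^2\log_2(S^2NH)}{n}.$$
2. For every $n$ there are two MDPs, each with three states and two actions, with the following property. For every transport rule, every common initial policy and every $k$, the two values of $\mathbb E\operatorname{err}(\pi_k)$ add up to at least $\gamma/(36n)$.

## 7 Conclusion

With $n$ rollouts per estimate, the attainable worst-case errors of WPO, SPO and the best transport rule are of orders $n^{-1/2}$, $n^{-2/3}$ and $n^{-1}$. The entropic term therefore changes the statistical order of the method. Unlike the KL update, every transport rule has a positive error floor. It remains open whether the constant in Theorem 2 can be made polynomial in the size of the MDP, and what happens when the critic is learned across iterations.

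## A Proof of Theorem 1

*Part 1.* We recall the standard argument for approximate policy iteration (Bertsekas and Tsitsiklis, 1996). Let $\pi'$ be supported on maximizers of $\hat Q$, where $\|\hat Q-Q^\pi\|_\infty\le\epsilon$. The Bellman operators satisfy
$$\mathcal T^{\pi'}V^\pi\ge\mathcal TV^\pi-2\epsilon\ge V^\pi-2\epsilon.$$
By (1), $V^{\pi'}\ge V^\pi-2H\epsilon$. Hence $V^{\pi'}=\mathcal T^{\pi'}V^{\pi'}\ge\mathcal TV^\pi-2H\epsilon$, and
$$
\operatorname{err}(\pi')\le\gamma\operatorname{err}(\pi)+2H\epsilon. \tag{5}
$$
The sub-Gaussian maximal inequality gives $\mathbb E\|\hat Q_k-Q^{\pi_k}\|_\infty\le H\sqrt{\log(2SN)/(2n)}$. Taking expectations in (5) and iterating proves the claim.

*Part 2.* Let $\Delta=\gamma^2/(8\sqrt n)$. The states are $s_0,s_+,s_-$.

- Under either action, $s_+$ pays $1$, $s_-$ pays $0$, and both lead to $s_0$.
- At $s_0$, action 1 pays $0$ and leads to $s_+$ or $s_-$ with equal probability.
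- At $s_0$, action 2 pays $\gamma(\frac12-\Delta)$ and leads to $s_-$.

Under every policy, action 1 is better at $s_0$ by $\gamma\Delta$. Start from action 2. The policy at $s_0$ then remains deterministic.

Let $X=(\hat Q_k(s_0,1)-\hat Q_k(s_0,2))/\gamma$. Let $U,U'$ be independent averages of $n$ independent variables uniform on $\{\pm\frac12\}$. If the current action is 2, then $X$ has the law of $\Delta+U$. If it is 1, then $X$ has the law of $\Delta+U+\gamma^2U'+W$, where $W$ is symmetric and independent of $(U,U')$. The Paley-Zygmund inequality for $U^2$, together with symmetry, gives
$$\mathbb P\big(U<-1/(4\sqrt n)\big)\ge3/32.$$

Put $x=\beta_k/\gamma$. The probability of switching from 2 to 1 is at most $a=\mathbb P(U\ge x-\Delta)$, and $a\le29/32$. The probability of switching from 1 to 2 is at least
$$\mathbb P(X<-x)\ge\mathbb P(U\le\Delta-x)\,\mathbb P(\gamma^2U'<-2\Delta)\,\mathbb P(W\le0)\ge\tfrac3{64}a.$$
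So the probability $m_k$ of holding action 2 satisfies
$$m_{k+1}\ge(1-\tfrac{67}{64}a)m_k+\tfrac3{64}a.$$
The right side is a convex combination of $m_k$ and $3/67$. Therefore $m_k\ge3/67$ for all $k$, and $\mathbb E\operatorname{err}(\pi_k)\ge3\gamma\Delta/67\ge\gamma^3/(200\sqrt n)$. ∎

## B Proof of Theorem 3

**The instance.** Take $\alpha=n^{-2/3}$ for parts 1 and 3, and $\alpha=\max\{n^{-2/3},(n\log K)^{-1/2}\}$ for part 2. Let $z=\lfloor n/4\rfloor$, $u=z+\frac12$ and $v=n-z+\frac12$. Define $p$ and $\Delta$ by
$$\frac p{1-p}=\frac uve^{-\alpha},\qquad\Delta=\frac zn-p.$$
Then $\Delta=\frac3{16}\alpha+O(\alpha^2+1/n)$. Since $n^{-2/3}\le\alpha\le n^{-1/2}$, we have $\alpha/8\le\Delta\le\alpha/4$ for $n\ge n_0$.

The state $s_-$ is absorbing and pays $0$. The state $s_+$ pays $1$ and leads to $s_-$. At $s_0$, action 1 pays $\gamma z/n$ and leads to $s_-$. Action 2 pays $0$ and leads to $s_+$ with probability $p$, and otherwise to $s_-$. Thus $\operatorname{err}(\pi)=\gamma\Delta\,\pi(2|s_0)$. Independently of the past,
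$$X=\hat Q_k(s_0,1)-\hat Q_k(s_0,2)=\gamma(z-\zeta)/n,\qquad\zeta\sim\mathrm{Bin}(n,p).$$

**Comparison of the two tails.** For $1\le l\le z$,
$$
\rho_l:=\frac{\mathbb P(\zeta=z+l)}{\mathbb P(\zeta=z-l)}=e^{-2\alpha l}\prod_{t=1}^l\frac{1-(t-\frac12)^2/v^2}{1-(t-\frac12)^2/u^2}\ge\exp\Big(-2\alpha l+\frac{2l^3}{n^2}\Big).
$$
The inequality uses $\log\frac{1-y}{1-x}\ge x-y$ for $0\le y\le x<1$, together with $\sum_{t\le l}(t-\frac12)^2\ge l^3/4$ and $u^{-2}-v^{-2}\ge8/n^2$.

If $\alpha=n^{-2/3}$, the exponent is $-2\alpha l+2(\alpha l)^3\ge-1$ for all $l$, and we set $\tau=0$.

Otherwise $\alpha=(n\log K)^{-1/2}$, and $\rho_l\ge e^{-8}$ for $l\le4/\alpha$. Since $z-np=n\Delta\le1/\alpha$, Hoeffding's inequality gives $\mathbb P(\zeta<z-4/\alpha)\le K^{-18}$. In this case we set $\tau=K^{-18}$.

**Parts 1 and 2.** SPO moves a fraction $f(X)$ of the mass of action 2 to action 1, and a fraction $f(-X)$ in the other direction. Here $f(x)=(1+e^{\lambda_k-\eta_kx})^{-1}$, or its pointwise limit if $\beta_k=0$. This function is nondecreasing and satisfies $f(x)+f(-x)\le1$.

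Let $a=\mathbb Ef(X)$ and $b=\mathbb Ef(-X)$. Monotonicity gives $\mathbb E[f(X);X\le0]\le b$. The tail comparison gives $\mathbb E[f(X);X>0]\le e^8b+\tau$. Consequently
$$
a+b\le1,\qquad a\le(1-c_1)(a+b)+\tau,\qquad c_1=(2+e^8)^{-1}. \tag{6}
$$
The mean $m_k=\mathbb E\pi_k(1|s_0)$ obeys $m_{k+1}=(1-a-b)m_k+a$, with $m_0=\frac12$. By induction, $m_k\le1-c_1+k\tau$. In part 1 we have $\tau=0$, and in part 2 we have $K\tau\le3^{-17}\le c_1/2$. The expected error is therefore at least $c_1\gamma\alpha/16$.

**Part 3.** Use $m$ copies of $s_0$, and let $X^s$ be the estimated difference at copy $s$. Let $x_k^s=\pi_k(1|s)$, and let $\bar x_k$ be its average over the copies. Given the past, the $X^s$ are independent copies of $X$, which takes $n+1$ values. Choose $m$ large enough in terms of $n$ and $K$. By Hoeffding's inequality, with probability at least $\frac12$ the following hold for all $k<K$ and all values $x$:
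$$\frac1m\sum_sx_k^s\mathbf 1\{X^s=x\}\ge(\bar x_k-\tfrac{c_1}2)\,\mathbb P(X=x),$$
$$\frac1m\sum_s(1-x_k^s)\mathbf 1\{X^s=x\}\le(1-\bar x_k+\tfrac{c_1}2)\,\mathbb P(X=x).$$
These inequalities do not involve the parameters. Whatever $f$ is chosen, define $a,b$ from it as above. Then (6) gives
$$\bar x_{k+1}\le(1-a-b)\bar x_k+(a+b)(1-c_1/2).$$
Hence $\bar x_K\le1-c_1/2$ and $\operatorname{err}(\pi_K)\ge\gamma\Delta c_1/2$ on this event. ∎

## C Proofs of Lemmas 1 and 2

### C.1 Proof of Lemma 1

Let $\psi(\theta)=\log\mathbb Ee^{\theta\xi}$. Its third derivative is the third central moment of a law on $[-H,H]$, so $|\psi'''|\le2H^3$. Taylor's theorem gives $|\psi(\theta)-\psi(-\theta)-2\theta\,\mathbb E\xi|\le H^3\theta^3$. Take $\theta=\eta/n$ and multiply by $n$. ∎

### C.2 Proof of Lemma 2

Let $\nu_k=\mu M_0\cdots M_{k-1}$. Since $\mu_j(M_0\cdots M_{k-1})(j,i)\le\nu_k(i)$, it suffices to prove $\nu_k(i)\le2L^Y\mu_i$. We give each set a capacity, chosen so that a set which is full loses mass on average.

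**Capacities.** Group the points into classes of equal weight $\mu^{(1)}>\dots>\mu^{(m)}$. For a set $A$, let $n_c$ be its number of points in class $c$. For $1\le r\le N$, define the following $m$-digit integers in base $2N+2$:
$$h(A)=[2n_1+1,\dots,2n_m+1],$$
$$h_{c,r}(A)=[2n_1+1,\dots,2n_{c-1}+1,\,2r,\,0,\dots,0].$$
All of them lie in $[0,Y-1]$. Set
$$b(A)=\sum_{c=1}^m\mu^{(c)}\sum_{r=1}^{n_c}L^{Y-h_{c,r}(A)},\qquad t_A=L^{Y-h(A)}\ge L.$$
Then $b(A)\ge\mu(A)$ and $b(\{i\})\le L^Y\mu_i$.

Adding or removing a point of class $c$ adds or removes one term of that class. It leaves the other terms of classes $1,\dots,c$ unchanged. The terms of later classes always have a total in $[0,\mu^{(c)}]$, by the separation of the weights. Comparing digits gives $h_{c,n_c}(A)\le h(A)-1$ and $h_{c,n_c+1}(A)\ge h(A)+1$ whenever these are defined. Hence, for $i\in A$ and $j\notin A$,
$$
b(A)-b(A\setminus\{i\})\ge(Lt_A-1)\mu_i,\qquad b(A\cup\{j\})-b(A)\le(t_A/L+1)\mu_j. \tag{7}
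$$

**Drift.** Let $y_k^A=(\nu_k(A)-b(A))/\mu_{\min}$, so that $y_0^A\le0$. Let $\tau$ be the first time at which $y_k^A>1$ for some $A$. Suppose that $k<\tau$ and $y_k^A\ge0$. For $i\in A$ and $j\notin A$, (7) gives
$$\nu_k(i)=\nu_k(A)-\nu_k(A\setminus\{i\})\ge(Lt_A-2)\mu_i\ge\tfrac12Lt_A\mu_i,$$
$$\nu_k(j)=\nu_k(A\cup\{j\})-\nu_k(A)\le(t_A/L+2)\mu_j\le3t_A\mu_j/L.$$
Therefore
$$\nu_k(j)\bar M_k(j,i)\le\tfrac6L\nu_k(i)\bar M_k(i,j)\le\tfrac12\nu_k(i)\bar M_k(i,j).$$
Write $y_{k+1}^A-y_k^A=I-O$, where $I$ and $O$ are the flows into and out of $A$, divided by $\mu_{\min}$. We have shown that $\mathbb E[I|\mathcal F_k]\le\frac12\mathbb E[O|\mathcal F_k]$ when $k<\tau$ and $y_k^A\ge0$.

**Concentration.** At all times $I,O\in[0,N^2\kappa]$. With $\theta=1/(4N^2\kappa)$, the inequality $e^x\le1+x+x^2$ for $|x|\le\frac14$ gives
$$e^{\theta(I-O)}\le1+\theta(\tfrac54I-\tfrac34O).$$
So, before $\tau$, the process $e^{\theta y_k^A}$ does not increase in conditional mean when $y_k^A\ge0$. When $y_k^A<0$, it increases by at most $e^{1/4}-1\le1$. It follows that $\mathbb Ee^{\theta y^A_{T\wedge\tau}}\le T+1$. Markov's inequality and a union bound give $\mathbb P(\tau\le T)\le2^N(T+1)e^{-\theta}$. Finally, for $k<\tau$ we have $\nu_k(i)\le b(\{i\})+\mu_{\min}\le2L^Y\mu_i$. ∎

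## D Proof of Proposition 1

Write $V_k=V^{p_k}$, $Q_k=Q^{p_k}$ and $\Phi_k=\sum_sV_k(s)\in[0,SH]$. We divide time into windows, the first of which starts at $0$.

**Choice of a scale.** Suppose a window starts at $k_0$. Consider the differences $|Q_{k_0}(s,i)-Q_{k_0}(s,j)|$ with distinct $i,j\in\mathcal A_s$. There are at most $S\binom N2$ of them. The intervals $(w/B,wB]$ with $w=B^{2l+1}/\eta$ and $0\le l\le S\binom N2$ are disjoint, so one of them contains none of these differences. Take the smallest such $w$. Then
$$B/\eta\le w\le w_{\max}:=B^{SN^2}/\eta.$$
The window is *completed* at the first $k\in(k_0,\sigma]$ with $\|V_k-V_{k_0}\|_\infty>w$, and the next window starts there.

At a fixed state $s$, call two actions equivalent if their $Q_{k_0}$-values differ by at most $w/B$. This relation is transitive because $2w/B\le wB$. Let $q_i$ be the largest $Q_{k_0}$-value in the class of $i$, and put $\mu_i=\exp(2\eta(q_i-\max_lq_l))$. Distinct values of $q$ differ by more than $wB$.

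**Mass barely moves down within a window.** Before completion we have $|Q_k(s,i)-q_i|\le2w$. Since $\eta w\ge7$, condition (3) gives $\mu_j\bar M^s_k(j,i)\le L\mu_i\bar M^s_k(i,j)$ with $L=e^{9\eta w}$. If $k_0<\sigma$, it also gives $\mu_{\min}\ge e^{-2\eta R}$, and hence $M_k^s(j,i)\le\kappa\mu_{\min}$. Moreover,
$$2L^Y\le NL^Y\le e^{10\eta wY}\le e^{\eta wB},$$
so the weights are separated as Lemma 2 requires.

Apply that lemma conditionally on $\mathcal F_{k_0}$, replacing the matrices by the identity from completion or from $\sigma$ onwards. Discard its failure events for all states and for the first $\lfloor SH\eta\rfloor+1$ windows. Their total probability is at most the stated bound.

Let $k$ be any time in such a window, including its completion time, and let $\Pi=M_{k_0}^s\cdots M_{k-1}^s$. We claim that
$$\Pi(j,i)\big(Q_{k_0}(s,j)-Q_{k_0}(s,i)\big)\le w/B\qquad\text{for all }i,j\in\mathcal A_s.$$
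If $q_i\ge q_j$, the difference is itself at most $w/B$. Otherwise $x=q_j-q_i>wB$. The difference is then at most $2x$, and $\Pi(j,i)\le2L^Ye^{-2\eta x}\le e^{-\eta x}$. The product is at most $2xe^{-\eta x}\le1/\eta\le w/B$, as claimed. Summing over $i$ gives
$$
\sum_i\Pi(j,i)Q_{k_0}(s,i)\ge Q_{k_0}(s,j)-Nw/B. \tag{8}
$$
Averaging over $j\sim p_{k_0}(\cdot|s)$ and using (1), we obtain
$$
V_k\ge V_{k_0}-HNw/B\ge V_{k_0}-w/(2S). \tag{9}
$$

**Part 1.** At completion, some coordinate of $V$ has moved by more than $w$. By (9) it has moved upwards, so $\Phi$ has increased by at least $w/2\ge1/\eta$. At most $SH\eta$ windows can therefore be completed, and the union bound above covers all windows. By (9), we also have $\Phi_k\ge\Phi_{k_0}-w_{\max}$ for every window start $k_0$ and all $k\in[k_0,\sigma]$. Hence
$$
\operatorname{err}(p_k)\le\sum_s(V^\star-V_k)(s)\le S\operatorname{err}(p_{k_0})+w_{\max}. \tag{10}
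$$
Taking $k_0=0$ proves part 1.

**Part 2.** There are at most $SH\eta+1$ windows. One of them must contain a time $k$ with $k-k_0\ge\delta^{-1}\log(2H\eta)$ and $\|V_k-V_{k_0}\|_\infty\le w$. By Doeblin's contraction, any two rows of $\Pi$ are then within $2(1-\delta)^{k-k_0}\le1/(H\eta)$ in $\ell_1$. Apply (8) to an action $j$ that maximizes $Q_{k_0}(s,\cdot)$ on $\mathcal A_s$. This gives
$$\langle p_k(\cdot|s),Q_{k_0}(s,\cdot)\rangle\ge\max_{j\in\mathcal A_s}Q_{k_0}(s,j)-\frac{Nw}B-\frac1\eta\ge\max_{j\in\mathcal A_s}Q_{k_0}(s,j)-w.$$
The left side is at most $V_k(s)+w\le V_{k_0}(s)+2w$. Each $\mathcal A_s$ contains an optimal action, so (1) yields $\operatorname{err}(p_{k_0})\le3Hw$. By (10), $\operatorname{err}(p_T)\le4SHw_{\max}=C_0/\eta$. ∎

## E Proof of Theorem 2

Throughout, $n$ is large in terms of $S,N,\gamma$ and $\|D\|_\infty$.

**Parameters.** In part 1 we have $\eta=n^{2/3}/H$. In part 2 we take
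$$\lambda=\tfrac12\log K,\qquad\eta=\min\Big\{\frac{n^{2/3}}H,\frac{\sqrt{n\lambda}}{10^4NSH^3}\Big\},\qquad\beta=\lambda/\eta.$$
In both parts, put $g=\beta/(100N)$ and $T=\lceil ne^{\lambda\|D\|_\infty}\rceil$. In part 1, $g\ge H$. In part 2, $ng^2\ge10^4S^2H^6\lambda$ and $T\le K/2$. The schedule in part 2 uses $\beta_k=0$ for the first $K-T$ iterations and $(\beta,\lambda)$ for the last $T$. In both parts,
$$
1\le\eta\le\frac{n^{2/3}}H,\qquad\lambda\ge75N\log n,\qquad\eta g=\frac\lambda{100N}\ge\tfrac34\log n,\qquad\frac{\eta H^2}n\le g. \tag{11}
$$

**Relevant actions.** Call $V^\star(s)-Q^\star(s,a)$ the gap of $a$. We choose sets $\mathcal A_s$ that contain the optimal actions and have two properties:

- every gap inside $\mathcal A_s$ is at most $8g(N-1)$;
- every gap outside $\mathcal A_s$ exceeds every gap inside by more than $8g$.

In part 1, take $\mathcal A_s=\mathcal A$. In part 2, one of the $N$ intervals $(8g(l-1),8gl]$, $1\le l\le N$, contains no gap. Take the actions whose gap is at most $8g(l-1)$.

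**The first phase of part 2.** Let $\Omega$ be the event that $\|\hat Q_k-Q^{\pi_k}\|_\infty\le g/(16SH^2)$ for all $k<K$. Hoeffding's inequality gives $\mathbb P(\Omega^c)\le2SNKe^{-78\lambda}\le1/n$.

Suppose these bounds hold during the first phase. By (5), its last two policies have error at most
$$\gamma^{K/2-1}H+g/(8S)\le g/(4S),$$
where we used $g\ge1/\eta\ge n^{-2/3}$. The last policy is greedy for an estimate within $2g$ of $Q^\star$. It is therefore supported on actions of gap at most $4g$, which lie in $\mathcal A_s$. We condition on such a first phase and reset the clock to $0$.

In part 1, we condition on the history up to time $k-T$ and reset the clock there.

**An auxiliary process.** Let $E_k=\{\|\hat Q_k-Q^{\pi_k}\|_\infty\le g\}$. For distinct $i,j\in\mathcal A_s$, let $M_k^s(j,i)=F_k^s(j,i)\mathbf 1_{E_k}$, and complete each row on the diagonal. Define $p_k$ from these matrices, with $p_0=\pi_0$. Let $\sigma$ be the first $k$ at which
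$$k=T,\qquad\text{or}\qquad\operatorname{err}(\pi_k)>g,\qquad\text{or}\qquad\max_s\|\pi_k(\cdot|s)-p_k(\cdot|s)\|_1>1/n.$$

**Verification of (3).** Fix $k<\sigma$. By (1), $\|Q^{\pi_k}-Q^{p_k}\|_\infty\le H^2/n\le1/\eta\le g$. So the first condition holds with $R=8gN$.

On $E_k$ we have $\|\hat Q_k-Q^\star\|_\infty\le2g$. Write $X_{ij}=\hat Q_k(s,i)-\hat Q_k(s,j)$. For $j\in\mathcal A_s$ and every action $i$, it follows that $\eta X_{ij}\le8\eta gN=0.08\lambda$. In the formula
$$
F_k^s(j,i)=\frac{e^{\eta X_{ij}-\lambda D_{ij}}}{1+\sum_{l\ne j}e^{\eta X_{lj}-\lambda D_{lj}}},\qquad i\ne j, \tag{12}
$$
the numerator is thus at most $e^{-0.92\lambda}$, and the denominator lies in $[1,2]$. Since $2\eta R=0.16\lambda$, the second condition holds with $\kappa=e^{-\lambda/2}$.

For the third condition, tilt the conditional law of the batch by $e^{-\eta X_{ij}}$. The returns remain independent and lie in $[0,H]$. Each mean shifts by at most $\eta H^2/(4n)\le g/4$. By Hoeffding's inequality, $E_k$ has tilted probability at least $1-2SNe^{-ng^2/H^2}\ge\frac12$. Hence (12) gives
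$$\bar M_k^s(j,i)\le e^{-\lambda D_{ij}}\,\mathbb E[e^{\eta X_{ij}}|\mathcal F_k],\qquad\bar M_k^s(i,j)\ge\tfrac14e^{-\lambda D_{ij}}\,\mathbb E[e^{-\eta X_{ij}}|\mathcal F_k].$$
We have $\mathbb E[X_{ij}|\mathcal F_k]\le d+2/\eta$ and $H^3\eta^3/n^2\le1$. By Lemma 1, the ratio of the two entries is at most $4e^{5+2\eta d}\le e^{7+2\eta d}$.

Proposition 1 therefore applies. Its failure probability is at most $1/n$, because $1/\kappa=e^{\lambda/2}$ and $\lambda\ge75N\log n$.

We also check the column condition. On $E_k$, a maximizer $i$ of $\hat Q_k(s,\cdot)$ has gap at most $4g$, so it lies in $\mathcal A_s$. For every $j\in\mathcal A_s$,
$$M_k^s(j,i)\ge F_k^s(j,i)\ge\delta:=e^{-\lambda\|D\|_\infty}/N.$$
Since $H\eta\le n^{2/3}$, our $T$ is as large as part 2 of the proposition requires.

**Conclusion of part 1.** Here $g\ge H$ and $\mathcal A_s=\mathcal A$. Thus every $E_k$ holds, $p_k=\pi_k$ and $\sigma=T$. Proposition 1 gives
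$$\mathbb E\operatorname{err}(\pi_T)\le C_0/\eta+H/n\le(C_0+1)Hn^{-2/3}.$$

**Conclusion of part 2.** Work on $\Omega$ and outside the failure event of Proposition 1. For $k<\sigma$, $j\in\mathcal A_s$ and $i\notin\mathcal A_s$, we have $X_{ij}\le-4g$. By (11) and (12), row $j$ of $F_k^s$ sends mass at most $Ne^{-\lambda-4\eta g}\le Ne^{-\lambda}n^{-3}$ outside $\mathcal A_s$. Stochastic matrices are nonexpansive in $\ell_1$, so
$$\max_s\|\pi_\sigma(\cdot|s)-p_\sigma(\cdot|s)\|_1\le2TNe^{-\lambda}n^{-3}\le1/n.$$
Part 1 of the proposition and (11) then give
$$\operatorname{err}(\pi_\sigma)\le g/4+(C_0+1)/\eta\le g.$$
Neither of the last two stopping conditions holds at $\sigma$, so $\sigma=T$. Part 2 of the proposition shows that the final policy has error at most $(C_0+1)/\eta$. The discarded events add at most $2H/n$ to the expectation. Substituting the value of $\eta$ completes the proof. ∎

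## F Proof of Theorem 4

*Part 1.* Let $\epsilon=1/(N2^n)$ and $\Delta_{ij}=Q^{\pi_k}(s,i)-Q^{\pi_k}(s,j)$. Independence of the rollouts gives
$$\mathbb E[F_k^s(j,i)|\mathcal F_k]=\epsilon(1+\Delta_{ij}/H)^n,\qquad i\ne j.$$
Apply (1) to $\pi_k$ and $\pi_{k+1}$. Then $d(s)=\sum_{i,j}\pi_k(j|s)F_k^s(j,i)\Delta_{ij}$. Write $d=d^+-d^-$ by separating the positive and negative terms. The column sums of $(I-\gamma P^{\pi_{k+1}})^{-1}$ lie in $[1,SH]$. So $\Phi_k=\sum_sV^{\pi_k}(s)$ satisfies
$$\Phi_{k+1}-\Phi_k\ge\sum_sd^+(s)-SH\sum_sd^-(s).$$

Since $x(1-x/H)^n\le H/(en)$ on $[0,H]$, we have $\mathbb E[d^-(s)|\mathcal F_k]\le\epsilon NH/(en)$.

Let $g_k=\max_{s,a}(Q^{\pi_k}(s,a)-V^{\pi_k}(s))$, and let $\phi(x)=x(1+x/H)^n$, which is convex on $[0,H]$. Keep only the moves to a best action at a state attaining $g_k$. Jensen's inequality gives $\sum_s\mathbb E[d^+(s)|\mathcal F_k]\ge\epsilon\phi(g_k)$.

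Now sum over $k<K$ and apply Jensen's inequality again. The average $\bar g=\frac1K\sum_{k<K}\mathbb Eg_k$ satisfies
$$\phi(\bar g)\le\frac{SH}{\epsilon K}+\frac{S^2NH^2}{en}\le\frac{S^2NH^2}n.$$
Put $y=n\bar g/H$. Since $1+x\ge2^x$ on $[0,1]$, we obtain $y2^y\le S^2NH$. As $S^2NH\ge2$, this implies $y\le\log_2(S^2NH)$. Finally, (1) gives $\operatorname{err}(\pi_k)\le Hg_k$.

*Part 2.* Use the states of Appendix B. At $s_0$, both actions now pay $0$. Action 1 leads to $s_+$ with probability $\frac12\pm\frac1{8n}$, and action 2 does so with probability $\frac12\mp\frac1{8n}$. The two signs define the two MDPs. In each, the action gap is $\gamma/(4n)$ and the batch is independent of the past. The two laws of a batch have likelihood ratio at most $\big(\frac{4n+1}{4n-1}\big)^{2n}\le3$ in both directions.

Let $u=\mathbb E_+\pi_k(2|s_0)$, $v=\mathbb E_-\pi_k(1|s_0)$ and $\omega=u+v$. Initially $\omega=1$. We show that the condition $\omega\in[\frac19,2-\frac19]$ is preserved by one update.

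A $2\times2$ stochastic matrix is a mixture of four deterministic maps, obtained by sampling its rows independently. These are the identity, the swap and the two constant maps. Map $m$ sends $(u,v)$ to a pair $(u_m,v_m)$, which equals $(u,v)$, $(1-u,1-v)$, $(0,1)$ or $(1,0)$ respectively. Its expected weights $w_m^+$ and $w_m^-$ in the two MDPs are within a factor $3$ of each other. The next value of $\omega$ is
$$\omega'=\sum_m(w_m^+u_m+w_m^-v_m).$$
Relabeling the inputs replaces $\omega$ by $2-\omega$, and relabeling the outputs replaces $\omega'$ by $2-\omega'$. Both operations only permute the four maps. It therefore suffices to prove $\omega'\ge\frac19$ when $\frac19\le\omega\le1$.

If $\omega\ge\frac13$, then $u_m+v_m\ge\omega$ for all $m$, so $\omega'\ge\omega/3\ge\frac19$. If $\omega<\frac13$, then $u_m+v_m\ge1$ for every map other than the identity, so
$$\omega'-\omega\ge\sum_{m\ne\mathrm{id}}\min(w_m^+,w_m^-)(1-3\omega)\ge0.$$
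The two expected errors thus add up to $\gamma\omega/(4n)\ge\gamma/(36n)$ at every iteration. ∎
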